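# What Data Must Determine About Actuation: Enforcing Control Certificates by Feedback with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control certificate function (CCF) reduces stability or safety to an inequality on the input, but that inequality depends on how the input acts. Data-driven robust controllers therefore seek, at every state, one input that serves all models consistent with the data. This paper determines how much less is needed when the controller has memory. We consider arbitrary families of uniformly Lipschitz control-affine plants that share strict CCFs on a compact region, with inputs in a compact convex set. Controllers are locally Lipschitz and time-invariant, and their memory may start anywhere in a compact convex set. We prove that such controllers can enforce the integrated certificate inequalities, robustly and with arbitrarily small slack, if and only if a homotopy condition holds over the states at which some plant can stand still. For chains of $r$ integrators with $m\ge2$ inputs, bounded drift, well-conditioned input matrix and Lipschitz constant $L$, the number of noise-free samples needed falls from $\Theta(L^{rm})$ to $\Theta(L^m)$.

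## I. Introduction

Control Lyapunov and barrier functions turn stability and safety into constraints on the input at each state. When the input matrix is uncertain, the designer may not know in which direction these constraints point. Experiments can resolve this, but they are expensive, so it matters exactly what they have to reveal.

Taylor, Dorobantu, Dean, Recht, Yue and Ames [1] showed that the plant need not be identified. They impose the certificate inequality for every model allowed by the data and by Lipschitz bounds, and they characterize feasibility by a convex set missing a ray. Related pointwise criteria exist for Gaussian process models [2] and interval models [3]. Such a constraint sees only the convex hull of the uncertainty. It cannot fully exploit the assumption, made in [1], that the certificate is valid for the true plant, because that assumption is not convex. It also ignores what the controller could learn while running.

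Unknown control directions can be overcome with unbounded adaptive gains [4], time-periodic dither [5], or scheduled probing [6]. Simultaneous stabilization likewise becomes easier with time variation [7] or in discrete time [8]. Continuous time-invariant feedback, by contrast, meets topological obstructions. These are known for stabilization [9], [10], for safety [11], [12], and for families of stable vector fields [13], and Coron's condition [10] already involves stable homotopy. These obstructions are necessary conditions only, and they do not say which data are enough.

**Contribution:** We give a necessary and sufficient condition under which one locally Lipschitz, time-invariant controller with bounded memory, started in any memory state, enforces given strict CCFs for a nonparametric family of plants. Enforcement is meant in the robust, integrated sense of Definition 2. Inputs are constrained, several certificates are allowed, and no controllability or rank condition is assumed.

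Section III constructs a controller that draws its excitation from its own motion. Section IV shows that spurious rest points are then the only obstacle. For one certificate and a full-rank input matrix, under conditions on the drift and the input set, the obstacle is a stable cohomotopy class of the direction of $L_g\mathtt C$. Section V derives sharp sample complexities for integrator chains. For a fully actuated mechanical system, data are needed only at zero velocity.

## II. Background

This section fixes the plants, the controllers and the objective. All norms are Euclidean, including those of matrices, and $D^q$ is the closed unit ball of $\mathbb R^q$.

### A. Control Certificate Functions

Consider the plant
$$\dot x=f(x)+g(x)u\triangleq\theta(x)[u],\qquad \theta=[f\ \ g],\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb U$. The set $\mathbb U\subset\mathbb R^m$ is compact and convex with nonempty interior. We also write $\theta=[f\ \ g]$ for a single matrix in $\mathbb R^{n\times(m+1)}$.

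Fix finitely many continuously differentiable functions $\mathtt C_j:\mathbb R^n\to\mathbb R$ and continuous comparison functions $\alpha_j:\mathbb R\to\mathbb R$. Define
$$\Phi(x,\theta,u)=\max_j\big(\nabla\mathtt C_j(x)^\top\theta[u]+\alpha_j(\mathtt C_j(x))\big),$$
$$K_{\rm ccf}(x,\theta)=\{u\in\mathbb U:\Phi(x,\theta,u)<0\}.$$
The set $K_{\rm ccf}(x,\theta)$ is convex. The inequalities are to hold on a compact region $\mathcal X$. Typical choices are a shell between two level sets of a Lyapunov function, or a compact safe set $\{\mathtt C\le0\}$.

### B. Model Uncertainty

Let $\mathcal P$ be the nonempty family of plants that have not been ruled out. For a dataset $\{(x_i,u_i,\dot x_i)\}_{i=1}^N$, it consists of the members of a prior class with $\theta(x_i)[u_i]=\dot x_i$ for all $i$.

**Assumption 1.** The members of $\mathcal P$ are $L$-Lipschitz on $\mathbb R^n$ and uniformly bounded on $\mathcal X$.

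Let $\mathcal E$ be the closure of $\{(x,\theta(x)):x\in\mathcal X,\ \theta\in\mathcal P\}$. It is compact, and its fiber $\mathcal U(x)$ is the uncertainty set at $x$.

**Assumption 2.** $K_{\rm ccf}(x,\theta)\ne\emptyset$ for all $(x,\theta)\in\mathcal E$.

If the certificates are known to hold jointly for the true plant with a given margin, Assumption 2 is obtained by discarding the plants that lack this margin. The approach of [1], in strict form, asks for much more:
$$\bigcap_{\theta\in\mathcal U(x)}K_{\rm ccf}(x,\theta)\ne\emptyset\quad\text{for all }x\in\mathcal X.\tag{2}$$

### C. Controllers with Memory

**Definition 1 (Controller).** A *controller* is a system
$$u=k(x,z)\in\mathbb U,\qquad \dot z=h(x,z,\dot x),$$
where $k,h$ are locally Lipschitz and $z$ lies in a compact convex set $Z\subset\mathbb R^p$, $p\ge0$. We require $h$ to lie in the tangent cone of $Z$ at $z$, so that $Z$ is invariant.

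This includes static feedback and locally Lipschitz learning rules that process the stream $(x,u,\dot x)$ with bounded memory.

Let $\mathcal X_\rho$ be the closed $\rho$-neighborhood of $\mathcal X$. Let $\mathcal P_\rho$ be the set of $L$-Lipschitz plants within uniform distance $\rho$ of a member of $\mathcal P$.

**Definition 2 (Enforceability).** The certificates are *enforceable* for $\mathcal P$ if there is $\rho>0$ such that, for every $\varepsilon>0$, some controller achieves
$$\mathtt C_j(x(T))-\mathtt C_j(x(0))\le\varepsilon-\int_0^T\big(\alpha_j(\mathtt C_j(x(t)))+\rho\big)\,dt\tag{3}$$
for all $j$, all plants in $\mathcal P_\rho$, all $z(0)\in Z$, and all solutions with $x([0,T])\subset\mathcal X_\rho$.

The slack $\varepsilon$ does not grow with $T$. For a barrier function it bounds every excursion above the zero level within $\mathcal X_\rho$. Without slack, the inequality would have to hold at $t=0$, before anything has been learned.

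*Remark 1.* The guarantee must hold from every memory state, as it would have to after an arbitrary reset. Controllers with an external clock, a prescribed initialization or discrete logic are outside this framework, and our impossibility results do not apply to them.

## III. Self-Exciting Control Synthesis

A learning controller passes from a law that ignores the model to one that uses it. The following object records such a passage, without any dynamics.

**Definition 3 (Feedback Homotopy).** A *feedback homotopy* over a compact set $\mathcal F$ of pairs $(x,\theta)$ is a continuous map
$$(K,H):[0,1]\times\mathcal F\times D^q\to\mathbb U\times D^q,\qquad q\ge0,$$
of $(\sigma,x,\theta,w)$ that does not depend on $\theta$ when $\sigma=0$. Its *velocity* is
$$V=(\theta[K],\,H-w).$$
It is *rest-free* if $V$ never vanishes.

Here $\sigma$ measures confidence in the model, and $w$ is an auxiliary state that moves toward $H$.

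The controller cannot rely on an oscillator for excitation, since an autonomous oscillator on $Z$ has an equilibrium. We use a dither that is a function of position, so that any motion excites the input.

**Lemma 1 (Spatial Dither).** *Define $\psi:\mathbb R^d\to\mathbb R^m$ by $\psi_j(\xi)=\sum_{i=1}^d3^{-i}\cos(j\xi_i)$. There is $\kappa>0$ such that, for all $\xi\in\mathbb R^d$ and all unit vectors $e\in\mathbb R^d$, $\beta\in\mathbb R^m$, the function $\tau\mapsto\beta^\top\psi(\xi+\tau e)$ has standard deviation at least $\kappa$ on $[0,1]$.*

*Proof.* Let $j$ be the largest index with $\beta_j\ne0$, and let $\omega=\max_i|e_i|$. The function is a finite sum of complex exponentials in $\tau$. Its coefficient at frequency $j\omega$ is $\beta_j/2$ times a sum of numbers of modulus $3^{-i}$, one for each $i$ with $|e_i|=\omega$. The first of these outweighs all the others together, so the coefficient is nonzero.

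The function is therefore analytic and nonconstant, and its standard deviation is positive. This deviation is continuous in $(\xi,e,\beta)$ and periodic in $\xi$, so it has a positive minimum. ∎

Our first main result says that, at most times, the closed loop either has learned the local model or is nearly at rest.

**Theorem 1 (Self-Exciting Synthesis).** *Let $(K,H)$ be a feedback homotopy over $\mathcal F$, and let $L,\varepsilon>0$. There is a controller, not using $\dot x$, with the following property. Take any $L$-Lipschitz plant, any initial memory, and any solution with $(x(t),\theta(x(t)))\in\mathcal F$ on $[0,T]$. For each $t\in[0,T]$ outside a set of measure at most $\varepsilon(1+T)$, there are $\sigma,w$ such that, at $(\sigma,x(t),\theta(x(t)),w)$,*
$$\|u(t)-K\|\le\varepsilon,\qquad\text{and either }\sigma=1\text{ or }\|V\|\le\varepsilon.\tag{4}$$

*Proof.* Assume $\varepsilon\le1$, and let $b\ge1$ bound $\|\theta\|$ on $\mathcal F$.

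*1) Construction.* The map $(\sigma,x,\theta,w)\mapsto(x,\zeta,w)$ with $\zeta=\sigma(1,\theta)$ identifies points only when $\sigma=0$, where $(K,H)$ does not depend on $\theta$. Its domain is compact, so $(K,H)$ is a continuous function of $(x,\zeta,w)$ on its image.

Approximate this function by polynomials and project onto $\mathbb U'\times D^q$, where $\mathbb U'\subset\operatorname{int}\mathbb U$ is a slightly shrunken copy of $\mathbb U$. This gives a locally Lipschitz map $(\hat K,\hat H)$, defined for all $(x,\zeta,w)$, within $\varepsilon/(2b)$ of $(K,H)$ on the image.

Take $\psi$ from Lemma 1 with $d=n+q$, and put $\varphi=(1,u)$. The controller is
$$\begin{aligned}
u&=\hat K(x,\zeta,w)+a\,\psi\big((\mu x,w)/\delta\big),\\
\dot w&=\mu\big(\hat H(x,\zeta,w)-w\big),\\
\dot S&=\mu(\varphi\varphi^\top-S),\qquad \dot Y=\mu(v\varphi^\top-Y),\\
\dot\zeta&=\mu\Big(\Pi\Big(\frac{(\det S,\ Y\operatorname{adj}S)}{\max\{\nu,\det S\}}\Big)-\zeta\Big),\\
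\dot\eta&=\mu_1(\Pi(x)-\eta),\qquad v=\Pi(\mu_1(x-\eta)).
\end{aligned}\tag{5}$$
The three maps $\Pi$ project onto fixed balls that contain, respectively, all $\sigma(1,\theta)$, all $x$, and all $\theta[u]$ arising from $\mathcal F$. The filters $S,Y$ follow Kreisselmeier [14], and the use of the adjugate follows [15].

For small $a$ we have $u\in\mathbb U$. Each memory variable relaxes toward a point of a fixed compact convex set, and we take $Z$ to be the product of these sets. For $S$ we use a set of positive semidefinite matrices.

Use the fast time $s=\mu t$, with $\mu\ge1$, and denote $d/ds$ by a prime. Write $\theta=\theta(x(s))$, $\xi=(\mu x,w)$ and $\hat V=(\theta[\hat K],\hat H-w)$. Then
$$\xi'=\hat V+(a\,g\psi,\,0).\tag{6}$$
The derivatives $x',\theta',\zeta',w'$ are bounded independently of $a,\delta,\nu,\mu,\mu_1$. Hence one constant $M\ge1$, independent of these parameters, bounds all of the following:

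- the norms of $\hat V$, $g\psi$ and $(1,\theta)$;
- the Lipschitz constants of $\hat K$ and $\hat V$ as functions of $s$;
- the Lipschitz constant of $\psi$, and that of $(\hat K,\hat H)$ in $\zeta$.

Fix $c>0$ with $c+2bM^2c\le\varepsilon/2$. We choose $a,\delta,\nu,\mu,\mu_1$ in that order.

*2) Motion gives excitation.* Suppose $\|\hat V(s_0)\|\ge c$ and $s_0+1\le\mu T$. Take $\delta\le c$, and put $l=\delta/\|\hat V(s_0)\|$ and $e=\hat V(s_0)/\|\hat V(s_0)\|$. Then $\delta/M\le l\le\delta/c\le1$. By (6), for $\tau\in[0,1]$,
$$\Big\|\frac{\xi(s_0+\tau l)-\xi(s_0)}{\delta}-\tau e\Big\|\le\frac Mc\Big(\frac\delta c+a\Big).$$
So $u(s_0+\tau l)$ differs from $\hat K(s_0)+a\psi(\xi(s_0)/\delta+\tau e)$ by at most
$$\frac{M\delta}c+\frac{aM^2}{c}\Big(\frac\delta c+a\Big).\tag{7}$$
Choose $a$ small enough that $u\in\mathbb U$, $a\sup\|\psi\|\le c$ and $aM^2/c\le\kappa/4$. Then choose $\delta$ so that (7) is at most $a\kappa/2$.

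By Lemma 1, the covariance of $u$ on $[s_0,s_0+l]$ is at least $(a\kappa/2)^2I$. By the Schur complement formula, the mean of $\varphi\varphi^\top$ on that interval has the same determinant as this covariance. The matrix $S(s_0+1)$ dominates $l/3$ times that mean. Therefore
$$\det S(s_0+1)\ge\nu_0\triangleq\Big(\frac{\delta}{3M}\Big)^{m+1}\Big(\frac{a\kappa}2\Big)^{2m}.$$
The bound $\nu_0$ does not depend on $\nu$.

*3) Excitation gives lasting confidence.* Put $P_0=1+\log(1/c)$, $P=P_0/\varepsilon$ and $\nu=\nu_0\exp(-(m+1)P)$. Define
$$\chi=\min\{1,\det S/\nu\},\qquad\sigma'=\chi-\sigma,\quad\sigma(0)=0.$$
Then $\sigma\in[0,1]$. Since $S'\succeq-S$, step 2 gives $\chi=1$ on $[s_0+1,s_0+P]$. Hence $\sigma\ge1-c$ on $[s_0+P_0,s_0+P]$. Both statements hold for as long as $s\le\mu T$.

Call $s$ *bad* if $\|\hat V(s)\|\ge c$ and $\sigma(s)<1-c$. No two bad times differ by an amount in $[P_0,P]$. An interval of length $P$ therefore contains bad times of measure at most $P_0$. In the original time, the bad set has measure at most $\varepsilon T+P_0/\mu$.

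*4) The estimate is accurate.* The signal $v_0=\mu_1(x-\eta)$ satisfies $\dot v_0=\mu_1(\dot x-v_0)$ and $\|v_0(0)\|=O(\mu_1)$. Also, $\dot x$ is Lipschitz in $t$ with a constant independent of $\mu_1$. Whatever $\mu$ is, we can therefore choose $\mu_1$ so that $\|v-\dot x\|\le1/\mu$ for $s\ge1$.

Since $\dot x=\theta\varphi$, almost everywhere
$$(Y-\theta S)'=-(Y-\theta S)+(v-\dot x)\varphi^\top-\theta'S.$$
As $\|\theta'\|=O(1/\mu)$, this gives $\|Y-\theta S\|=O(\exp(-s)+1/\mu)$.

If $Y=\theta S$, the target of $\zeta$ in (5) is exactly $\chi(1,\theta)$. In general it differs from this by $O(\|Y-\theta S\|/\nu)$. Subtracting the equation for $\sigma(1,\theta)$ from that for $\zeta$ yields
$$\|\zeta-\sigma(1,\theta)\|\le M_1\big((1+s)\exp(-s)+1/\mu\big),\tag{8}$$
where $M_1$ is independent of $\mu$, $\mu_1$, the plant and the initial state.

Choose $s_1\ge1$ with $M_1(1+s_1)\exp(-s_1)\le c/2$. Then choose $\mu$ with $M_1/\mu\le c/2$ and $(s_1+P_0)/\mu\le\varepsilon$.

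*5) Conclusion.* Discard the bad times and the times $s<s_1$. In the original time they have measure at most $\varepsilon(1+T)$. At any other time (8) is at most $c$, so $(\hat K,\hat H)$ is within $\varepsilon/(2b)+Mc$ of $(K,H)(\sigma,x,\theta,w)$.

If $\|\hat V\|<c$, this gives (4) with $\|V\|\le\varepsilon$. Otherwise $\sigma\ge1-c$. Then $(\hat K,\hat H)$ is within $\varepsilon/(2b)+2M^2c$ of $(K,H)(1,x,\theta,w)$, which gives (4) with $\sigma=1$. ∎

## IV. Feasibility

This section characterizes enforceability. Define the *rest set*
$$\mathcal X_0=\big\{x\in\mathcal X:\ \max_j\alpha_j(\mathtt C_j(x))\ge0,\ \ \theta[u]=0\text{ for some }\theta\in\mathcal U(x),\,u\in\mathbb U\big\}.$$
These are the states at which some model can stand still, although standing still violates a strict certificate inequality. Let $\mathcal E_0=\{(x,\theta)\in\mathcal E:x\in\mathcal X_0\}$. Both sets are compact.

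**Theorem 2 (Feasibility with Memory).** *Under Assumptions 1 and 2, the certificates are enforceable for $\mathcal P$ if and only if there is a rest-free feedback homotopy over $\mathcal E_0$ with $K\in K_{\rm ccf}(x,\theta)$ at $\sigma=1$.*

The condition involves no differential equation and sees $\mathcal P$ only through $\mathcal E_0$. It is vacuous when $\mathcal X_0$ is empty. Condition (2) asks for a model-free input that is correct for every model. Theorem 2 asks only for a model-free law that can be deformed into a correct one without stopping.

*Proof.*

*1) Necessity.* Let $\rho$ be as in Definition 2, and let $B>0$ bound $\|\theta[u]\|$ on $\mathcal E\times\mathbb U$. Choose $r_0\in(0,\rho]$ with $Lr_0\le\rho/2$ such that
$$|\alpha_j(\mathtt C_j(x))-\alpha_j(\mathtt C_j(\bar x))|\le\rho/4,\qquad B\|\nabla\mathtt C_j(x)-\nabla\mathtt C_j(\bar x)\|\le\rho/4$$
whenever $\bar x\in\mathcal X$ and $\|x-\bar x\|\le r_0$. Put $T=r_0/(2B)$, and take a controller for $\varepsilon=\rho T/4$.

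We first show that this controller must handle locally constant plants. Given $(\bar x,\bar\theta)\in\mathcal E$, choose $\theta\in\mathcal P$ with $\|\theta(\bar x)-\bar\theta\|\le\rho/2$. Let $\pi$ move each point toward $\bar x$ by the distance $r_0$, stopping at $\bar x$. This map is 1-Lipschitz. The plant
$$x\mapsto\theta(\pi(x))+\bar\theta-\theta(\bar x)$$
thus belongs to $\mathcal P_\rho$, and it equals $\bar\theta$ on the ball of radius $r_0$ about $\bar x$.

Let $(x(t),z(t))$ be the closed-loop solution from $(\bar x,\bar z)$ for the constant plant $\bar\theta$. It depends continuously on $(\bar x,\bar\theta,\bar z)$. It stays in that ball up to time $2T$, so (3) applies. For $t\in[T,2T]$ and every $j$, the choice of $r_0$ and $\varepsilon$ gives
$$\nabla\mathtt C_j(\bar x)^\top\frac{x(t)-\bar x}{t}\le-\alpha_j(\mathtt C_j(\bar x))-\frac\rho4.\tag{9}$$

We now use the displacement homotopy of Krasnosel'skii [16]. Because the plant is affine in $u$, it can be realized by admissible inputs. Let $K$ and $\bar h$ be the means of $u$ and $\dot z$ over $[0,\sigma T]$, or their initial values if $\sigma=0$. They are continuous, $K\in\mathbb U$, and
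$$\sigma T\,(\bar\theta[K],\bar h)=(x(\sigma T)-\bar x,\ z(\sigma T)-\bar z).$$
By (9), $K\in K_{\rm ccf}(\bar x,\bar\theta)$ at $\sigma=1$.

Let $H$ be the projection of $\bar z+\bar h$ onto $Z$. Since $\bar h$ lies in the tangent cone of $Z$ at $\bar z$, we have $H=\bar z$ only if $\bar h=0$. So if $\bar\theta[K]=0$ and $H=\bar z$, the solution is constant or has period $\sigma T\le T$. Then $x(t)=\bar x$ for some $t\in[T,2T]$, and (9) gives $\alpha_j(\mathtt C_j(\bar x))<0$ for all $j$. This cannot happen when $\bar x\in\mathcal X_0$.

At $\sigma=0$ we have $K=k(\bar x,\bar z)$ and $\bar h=h(\bar x,\bar z,\bar\theta[K])$. Prepend the homotopy that multiplies the last argument of $h$ by a factor running from $0$ to $1$. It starts independently of $\bar\theta$. It creates no rest point, because a rest point requires $\bar\theta[K]=0$, and then the factor has no effect. Finally, identify $Z$ homeomorphically with a ball $D^q$.

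*2) Sufficiency.* By Assumption 2, convexity and a partition of unity, there is a continuous $\mathbb U$-valued map $k^*(x,\theta)$, defined everywhere, with $k^*\in K_{\rm ccf}$ on $\mathcal E$.

Extend the given homotopy to all $(x,\theta)$ by Tietze's theorem, projecting onto $\mathbb U\times D^q$. Do this first at $\sigma=0$, as a function of $(x,w)$ only, and then for all $\sigma$. If $\mathcal E_0$ is empty, take $q=0$ and $K$ constant. Append the straight-line homotopy from the final $K$ to $k^*$, holding $H$ fixed, and rescale $\sigma$ to $[0,1]$. Over $\mathcal E_0$ the appended inputs lie in $K_{\rm ccf}$, so they have $\theta[K]\ne0$.

We claim that $\Phi(x,\theta,K)<0$ at all points over $\mathcal E$ where $\sigma=1$ or $V=0$. For $\sigma=1$ this is the choice of $k^*$. If $V=0$, then $\Phi=\max_j\alpha_j(\mathtt C_j(x))$. Were this nonnegative, $x$ would lie in $\mathcal X_0$, where $V\ne0$.

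By compactness there is $\rho_1>0$ with the following property. Let $\mathcal F$ be the closed $\rho_1$-neighborhood of $\mathcal E$. Then $\Phi(x,\theta,u)\le-\rho_1$ whenever $(x,\theta)\in\mathcal F$ and (4) holds with tolerance $\rho_1$.

Put $\rho=\rho_1/(2+L)$, so that the graphs of all plants in $\mathcal P_\rho$ over $\mathcal X_\rho$ lie in $\mathcal F$. Let $A=\rho_1+\max_{\mathcal F\times\mathbb U}|\Phi|$. Apply Theorem 1 over $\mathcal F$ with a tolerance $\varepsilon_1\le\rho_1$ such that $A\varepsilon_1\le\min\{\varepsilon,\rho_1/2\}$. Along any solution considered in Definition 2,
$$\int_0^T\Phi\,dt\le-\rho_1T+A\varepsilon_1(1+T)\le\varepsilon-\rho T.$$
This implies (3). ∎

*Remark 2.* Inequality (9) is a closed condition on $\bar z$. The obstruction therefore cannot be avoided by excusing a set of initial memories of measure zero in $Z$.

We next identify the obstruction for a single certificate $\mathtt C$. Write $L_f\mathtt C=\nabla\mathtt C^\top f$ and $L_g\mathtt C=\nabla\mathtt C^\top g$. Where $L_g\mathtt C\neq0$, the input direction of steepest descent is
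$$\ell(x,\theta)=-L_g\mathtt C^\top/\|L_g\mathtt C\|\in S^{m-1}.$$
By Assumption 2, it is defined on the driftless part $\mathcal E_{00}=\{(x,\theta)\in\mathcal E_0:f=0\}$.

**Definition 4 (Stably Determined Direction).** The map $\ell$ is *stably determined* on $\mathcal F$ if, for some $q\ge0$, its suspension
$$\Sigma^q\ell:\mathcal F\times D^q\to\mathbb R^{m+q}\setminus\{0\},\qquad\Sigma^q\ell=\big(\sqrt{1-\|w\|^2}\,\ell,\,-w\big),$$
is homotopic, with its values on $\|w\|=1$ held fixed, to a map that does not depend on $\theta$.

In topological terms, the stable cohomotopy class of $\ell$ is pulled back from the state space.

**Theorem 3 (Actuation Obstruction).** *Let Assumptions 1 and 2 hold, with one certificate.*

*(i) If the certificate is enforceable, then $\ell$ is stably determined on $\mathcal E_{00}$.*

*(ii) Suppose that $\mathbb U$ contains the ball of radius $\gamma$ about $0$, and that every $(x,[f\ \ g])\in\mathcal E_0$ satisfies*
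$$[0\ \ g]\in\mathcal U(x),\qquad\gamma\min_{\|e\|=1}\|ge\|>\|f\|,\qquad\gamma\|L_g\mathtt C\|>L_f\mathtt C+\alpha(\mathtt C).$$
*Then the certificate is enforceable if and only if $\ell$ is stably determined on $\mathcal E_0$.*

Over $\mathcal E_{00}$, condition (2) forces the possible directions $\ell$ at each state into an open hemisphere. In the setting of (ii), memory replaces that requirement by one that depends only on the homotopy class of $\ell$.

*Proof.* (i) Restrict the homotopy of Theorem 2 to $\mathcal E_{00}$. There $K=0$ implies $\theta[K]=0$, so $F=(K,H-w)$ never vanishes. At $\sigma=1$ we have $\ell^\top K>0$. We may therefore append the straight-line homotopy from $F$ to $\Sigma^q\ell$ without meeting zero.

It remains to fix the boundary values. When $\|w\|=1$, the second component of $F$ always has nonpositive inner product with $w$. So the segment from $F$ to $(0,-w)$ avoids zero there, and by compactness also for $\|w\|$ near $1$. Replace $F$ by $(1-\lambda)F+\lambda(0,-w)$, where the cutoff $\lambda(\|w\|)$ is supported near $1$ and $\lambda(1)=1$. The final map is still joined to $\Sigma^q\ell$ by a straight line that avoids zero and fixes the boundary.

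(ii) Deleting the drift maps $\mathcal E_0$ into $\mathcal E_{00}$ and preserves $x$ and $\ell$. Necessity thus follows from (i).

Conversely, let $(F_1,F_2)$ be a homotopy from a $\theta$-independent map to $\Sigma^q\ell$, normalized to unit length. Put $K=\gamma F_1$, and let $H$ be the projection of $w+F_2$ onto $D^q$. On $\|w\|=1$ we have $H=0\ne w$. Elsewhere $H=w$ forces $F_2=0$, so $\|K\|=\gamma$ and $\theta[K]\ne0$.

At the end of this homotopy $H=0$. Now move $K$ linearly to $\gamma\ell\in K_{\rm ccf}$. This changes nothing at $w=0$, the only point with $H=w$. Theorem 2 applies. ∎

## V. Data Requirements

We now count the samples needed for the integrator chain
$$y^{(r)}=d(x)+G(x)u,\qquad x=(y,\dot y,\dots,y^{(r-1)})\in\mathbb R^{rm}.\tag{10}$$
Fully actuated mechanical systems have this form with $r=2$. The prior class consists of all $L$-Lipschitz $d$ and $G$ with $\|d\|\le1$ and with the singular values of $G$ in $[1/2,2]$. Assumption 1 holds with constant $1+2L$.

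Let $\mathtt C$ be a positive definite quadratic control Lyapunov function for $y^{(r)}=u$, strict away from the origin for $\alpha(c)=\lambda c$, $\lambda>0$. Let $\mathcal X=\{1\le\mathtt C\le2\}$. Let $\mathbb U$ be a ball about $0$, independent of $L$ and large enough that Assumption 2 holds for the prior class.

An experiment chooses pairs $(x_i,u_i)\in\mathbb R^{rm}\times\mathbb U$, possibly adaptively, and observes $\dot x_i$ exactly. Let $N_{\rm mem}(L)$ be the least number of samples with which some experiment makes $\mathtt C$ enforceable for the consistent family, whatever the true plant. Define $N_{\rm pw}(L)$ in the same way with the pointwise condition (2) as the goal.

**Theorem 4 (Sample Complexity).** *In this setting, for fixed $m\ge2$ and $r\ge1$, as $L\to\infty$,*
$$N_{\rm mem}(L)=\Theta(L^m),\qquad N_{\rm pw}(L)=\Theta(L^{rm}).$$
*The first rate is attained by sampling only states of the form $(y,0,\dots,0)$.*

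*Proof.* The set $\mathcal E$ of the prior class does not depend on $L$. Its rest set is the $m$-dimensional shell $\mathcal R=\mathcal X\cap\{(y,0,\dots,0)\}$.

*1) Upper bounds.* Take $k^*$ for the prior class as in Theorem 2. By compactness there is $\eta>0$, independent of $L$, such that $k^*(x,\theta)\in K_{\rm ccf}(x,\theta')$ for any two prior values at $x$ with $\|\theta-\theta'\|\le\eta$.

Apply $m+1$ affinely independent inputs at each point of an $\eta/(4L)$-net of $\mathcal R$. These $O(L^m)$ samples determine $d$ and $G$ on the net, so $\mathcal U(x)$ has diameter at most $\eta$ on $\mathcal R$. For any consistent plant $\theta_0$, the constant homotopy $K=k^*(x,\theta_0(x))$ with $q=0$ then satisfies Theorem 2. A net of all of $\mathcal X$ gives (2) with $O(L^{rm})$ samples.

*2) Lower bounds.* Let the true plant be $d=0$, $G=I$, and put $r_L=\pi\sqrt m/L$. Suppose $\bar x\in\mathcal X$ is at distance at least $r_L$ from all sampled states. Each $R\in SO(m)$ equals $\exp\Omega$ for some skew matrix with $\|\Omega\|\le\pi\sqrt m$. The plant
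$$d=0,\qquad G(x)=\exp\big(\max\{0,1-\|x-\bar x\|/r_L\}\,\Omega\big)$$
lies in the prior class and fits the data. So every rotation is possible at $\bar x$.

Suppose $\bar x\in\mathcal R$. These models then have $f(\bar x)=0$ and $\ell=-R^\top e$ for a fixed unit vector $e$. Fix a reflection $Q$ with $Qe=e$, and consider the rotations $R^\top=(I-2vv^\top)Q$, indexed by $\pm v\in\mathbb{RP}^{m-1}$. On this family
$$\ell=2(v^\top e)v-e.$$
The value $e$ has the single preimage $v=\pm e$, and it is regular. Hence
$$\Sigma^q\ell:\mathbb{RP}^{m-1}\times D^q\to S^{m+q-1}$$
has degree $1$ modulo $2$ over the point $(e,0)$.

This degree is preserved by the homotopies of Definition 4, after normalization. A map independent of $v$ factors through $D^q$ and has degree $0$, because $q<m+q-1$. By Theorem 3(i), $\mathtt C$ is not enforceable. So enforceability requires the balls of radius $r_L$ about the samples to cover $\mathcal R$, which takes $\Omega(L^m)$ samples.

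For (2), consider the interior points of $\mathcal X$ at which the chain $y^{(r)}=0$ has $\dot{\mathtt C}>-\alpha(\mathtt C)$. They form an open set, which is nonempty because it meets $\mathcal R$. If $\bar x$ is such a point, no input serves all $R$, since the mean of $R$ over $SO(m)$ is zero. The balls must cover this open set, which takes $\Omega(L^{rm})$ samples. ∎

The next two examples use $\mathtt C=\|x\|^2$, $\alpha(c)=c$, $\mathcal X=\{1\le\|x\|\le2\}$, and an input ball about $0$ of radius at least $2$. Theorem 3(ii) applies to both.

**Example 1 (Compass Error).** Let $k$ planar vehicles share an unknown $L$-Lipschitz heading error:
$$\dot x=\exp(\mathrm i\phi(x))\,u,\qquad x,u\in\mathbb C^k,\quad\phi(x)\in[0,\Delta].$$
Condition (2) fails once $\Delta\ge\pi$. For every $\Delta<2\pi$ the arc of possible rotations is contractible, so $\mathtt C$ is enforceable.

For $\Delta=2\pi$, it is enforceable exactly when $k$ is even. If $k$ is even, the loop $\phi\mapsto\exp(-\mathrm i\phi)I$ is contractible in $SO(2k)$, so $\ell$ is stably determined with $q=0$.

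Conversely, restrict a homotopy as in Definition 4 to $\|x\|=1$. It descends through $(x,w)\mapsto(\sqrt{1-\|w\|^2}\,x,w)$ to $S^{2k+q-1}$. It therefore contracts the stabilized loop within the self-maps of that sphere. For odd $k$ this is impossible: the loop generates $\pi_1(SO)$, and the stable $J$-homomorphism $\pi_1(SO)\to\pi_1^s\cong\mathbb Z/2$ is an isomorphism [17].

**Example 2 (Feasibility Is Not Local).** On $\mathbb C$, let $\mathcal P$ consist of two plants that near $\mathcal X$ are $\dot x=u$ and $\dot x=(x/|x|)u$. Their directions are $\ell=-x/|x|$ and $\ell=-1$.

Over a closed sector of angle less than $2\pi$, the map $\ell$ omits a point of the circle, so $\mathtt C$ is enforceable on that sector. On the whole annulus the two directions have degrees $1$ and $0$. Their suspensions are not homotopic, so $\mathtt C$ is not enforceable there. Thus no state-by-state test like (2) can characterize enforceability.

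## VI. Conclusion

We characterized when locally Lipschitz, time-invariant controllers with bounded and arbitrarily initialized memory can robustly enforce strict certificates, with arbitrarily small slack, for a family of Lipschitz control-affine plants. Away from the rest set, validity of the certificates is the only knowledge required. On the rest set, the data must remove a homotopy obstruction. For the integrator chains of Section V, this lowers the exponent in the sample complexity from the state dimension to the number of inputs.

The construction uses exact state measurements and large gains, which we have not optimized. Determining how noise and limited actuator bandwidth change these data requirements remains open.
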